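\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{remark}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{As}[Def]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}

\title{The Exact Deficiency of Affine Invariant Private\\ Mean Comparison for Normal Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How many observations does differential privacy cost a user of Hotelling's $t^2$-test? We answer this question for affine invariant tests, a fixed privacy parameter $\ve$, and two normal samples of comparable size with an unknown common covariance matrix. The dimension $d\le n-2$ may depend on the total sample size $n$ in any way. We show that a private test can match the nontrivial limiting power of Hotelling's test if and only if $(n-d)/\log^2 n\to\infty$. In this entire range we determine the smallest possible loss, counted in observations, up to a factor $1+o(1)$, and we construct a test of exact level that attains it. For equal sample sizes the loss is $8\log n/(\cosh\ve-1)$ in every dimension $d\le n/(2\log n)$, and it has order $\log^2 n$ when $d$ is proportional to $n$. For fixed $d$ the lower bound also holds without invariance, in the minimax sense. For bounded data we prove a corresponding formula for averaged Bayes risks of local testing problems. The optimal tests are not claimed to be computationally efficient.
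\end{abstract}

\section{Introduction}

A statistician who plans a study under \textit{differential privacy} (DP) has to decide how many additional participants to recruit. Two kinds of theory bear on this decision. Limit theorems say that, for a fixed privacy parameter, the necessary fraction of additional participants tends to zero. Sample complexity bounds give the total number of participants up to constant or logarithmic factors. Neither identifies the additional number itself.

For the comparison of multivariate means the issue was raised sharply by Dunsche, Kutta and Dette (2021). They privatize Hotelling's $t^2$-statistic for bounded data and prove that, in fixed dimension, its null limit is unchanged. Yet in dimension $30$ their simulations show large effects of privatization even with $10^5$ observations per group. A bootstrap repairs the level, but the power still drops with the dimension, and they suggest that a prior dimension reduction might be needed. This leaves open how much of the loss is forced by privacy, and up to which dimension privacy is asymptotically free.

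\smallskip\noindent\textbf{Related works:} Smith (2011) shows that many statistics in fixed dimension can be privatized without changing their limit distribution. Chen, Pasupathy and Awan (2026) construct univariate tests with relative efficiency one under Gaussian DP, from a mean estimator whose privacy error is optimal up to logarithmic factors. For simple hypotheses, Canonne et al.\ (2019) find the sample complexity up to a constant factor, and Jacobsen et al.\ (2026) find the exact growth rate of private e-values. For high-dimensional normal means with known covariance, Narayanan (2022), improving on Canonne et al.\ (2020), finds the sample complexity up to logarithmic factors. Dolera and Favaro (2021) study the additional sample size needed by a particular private test in frequency tables.

Exactly optimal tests are known explicitly only in special cases, notably for binomial data (Awan and Slavkovi\'c, 2018; see also Awan and Vadhan, 2023). Related exact results concern counting queries (Ghosh, Roughgarden and Sundararajan, 2012) and binary functions on a graph of databases (D'Oliveira, M\'edard and Sadeghi, 2021). The geometric noise used below comes from this line of work.

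\smallskip\noindent\textbf{Our contributions:} We measure the cost of privacy by the \textit{deficiency} of Hodges and Lehmann (1970). This is the number of observations that Hotelling's test could discard and still be as powerful as the private test. For normal populations, comparable sample sizes, fixed $\ve$ and affine invariant tests, we prove the following.
\begin{itemize}
\item Privacy is asymptotically free if and only if $(n-d)/\log^2n\to\infty$ (Theorems \ref{thm:main} and \ref{thm:edge}).
\item Throughout this range the minimal deficiency is asymptotic to the explicit quantity \eqref{eq:D}. It does not depend on the level, the limiting power or the covariance matrix. Its order is $\log n$ up to $d\asymp n/\log n$ and then rises to $\log^2n$.
\item One $\ve$-DP test attains this bound against all alternatives with nontrivial limiting power. It has exact level and needs no bounds on the data or the parameters. Relaxing to $(\ve,\delta)$-DP with $\delta\to0$ does not lower the bound.
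\end{itemize}
For bounded data, Theorem \ref{thm:bounded} gives an analogous formula for general local testing problems, in terms of Bayes risks averaged over the ratio of the two error costs. In both settings the deficiency is $(\cosh\ve-1)^{-1}$ times the squared range of the influence of one observation, divided by its variance. All proofs are in the Appendix.

\section{Mathematical background}

\subsection{Hotelling's $t^2$-test}

Let $X_1,\dots,X_{n_1}\sim\mathcal N_d(\mu_X,\Sigma)$ and $Y_1,\dots,Y_{n_2}\sim\mathcal N_d(\mu_Y,\Sigma)$ be independent. We stack them as the rows of a matrix $Z\in\R^{n\times d}$, where $n=n_1+n_2$, and consider
\[
H_0:\mu_X=\mu_Y,\qquad H_1:\mu_X\ne\mu_Y .
\]
A test is a measurable function $\phi(Z)\in[0,1]$, the probability of rejection. It is \textit{affine invariant} if its value does not change when the same invertible affine map is applied to all observations.

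We use the regression form of Hotelling's statistic. Put $\kappa=\sqrt{n_2/n_1}$ and define $y\in\R^n$ by $y_i=\kappa$ for $i\le n_1$ and $y_i=-1/\kappa$ otherwise. Then $y$ is orthogonal to $\one=(1,\dots,1)^T$ and $|y|^2=n$. Let $\mathcal E$ be the span of $\one$ and the columns of $Z$, let $M$ be the orthogonal projection onto $\mathcal E^\perp$, and set
\[
Q=n-|My|^2,\qquad m=n-d-1,\qquad \lambda=\frac{n_1n_2}{n}(\mu_X-\mu_Y)^T\Sigma^{-1}(\mu_X-\mu_Y).
\]
It is classical (Anderson, 2003) that
\begin{equation}\label{eq:law}
\frac{Q}{n-Q}=\frac{t^2}{n-2}\overset{d}{=}\frac{\chi^2_d(\lambda)}{\chi^2_m},
\end{equation}
with independent numerator and denominator. Hotelling's test is $\phi^*=1\{Q>q\}$, where $q$ is the null $(1-\alpha)$-quantile of $Q$. It is uniformly most powerful among affine invariant tests of level $\alpha$. We denote its power by $\pi_n$.

\subsection{Deficiency}

Discarding $k$ observations, in proportion to the sample sizes, replaces $(m,\lambda)$ in \eqref{eq:law} by $(m-k,\lambda(1-k/n))$. Let $\pi_n(k)$ be the power of the resulting level-$\alpha$ test. This is defined for all real $k\in[0,m)$ and is non-increasing in $k$.

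\begin{Def}
The \textit{deficiency} of a level-$\alpha$ test $\phi$ at a given alternative is
\[
k(\phi)=\inf\{k\in[0,m):\pi_n(k)\le\E\phi\},\qquad \inf\emptyset:=m .
\]
\end{Def}

\subsection{Differential privacy}

Let $d_H(z,z')$ be the number of rows in which two data matrices differ. The sample sizes are public. A test is \textit{$(\ve,\delta)$-DP} if, whenever $d_H(z,z')=1$,
\begin{equation}\label{eq:dp}
\phi(z)\le e^\ve\phi(z')+\delta,\qquad 1-\phi(z)\le e^\ve(1-\phi(z'))+\delta .
\end{equation}
For $\delta=0$ we speak of $\ve$-DP. Throughout, $r=e^{-\ve}$, and $N$ is a two-sided geometric variable:
\[
\PR(N=j)=\frac{1-r}{1+r}\,r^{|j|}\quad(j\in\mathbb Z),\qquad V:=\operatorname{Var}N=\frac{2r}{(1-r)^2}=\frac1{\cosh\ve-1}.
\]

\section{Optimal private mean comparison}

\subsection{Privatization of the statistic}

\begin{As}\label{as}\leavevmode
\begin{itemize}
\item[(1)] The samples are independent and normal, with a common, unknown and invertible covariance matrix.
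\item[(2)] We have $n_1\le n_2$ and $n_1/n\to\xi\in(0,1/2]$ as $n\to\infty$. The dimension $d=d_n$ satisfies $1\le d\le n-2$.
\item[(3)] The numbers $\ve>0$ and $\alpha\in(0,1)$ are fixed. The alternatives are such that $\pi_n\to\beta\in(\alpha,1)$.
\end{itemize}
\end{As}

\begin{remark}
Normality provides an exactly optimal non-private benchmark. It is used for level and power, while privacy will hold for arbitrary data. The bound $d\le n-2$ is needed for $t^2$ to exist. Part (3) describes a study planned to have power $\beta$.
\end{remark}

If $\dim\mathcal E=d+1$ and $0<Q<n$, write $R^2=Q/n$ and decompose the fitted vector as
\begin{equation}\label{eq:u}
y-My=R\big(Ry+\sqrt{1-R^2}\,u\big),\qquad u\perp\one,y,\quad |u|^2=n .
\end{equation}
Define the deterministic quantities
\[
x=\frac qn,\qquad b=\sqrt{2\log n},\qquad \rho=b\sqrt x,\qquad w=(\kappa+\rho)^2-(\kappa-\rho)_+^2 .
\]
They have the following meaning. For typical data with $Q$ near $q$, deleting observation $i$ lowers the residual sum of squares $n-Q$ by about
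\begin{equation}\label{eq:I}
I_i(u_i)=\big(\sqrt{1-x}\,y_i-\sqrt x\,u_i\big)^2 .
\end{equation}
The $u_i$ resemble standard normal variables and fill the interval $[-b,b]$. The number $w$ is asymptotically the largest range of the functions $I_i$ on this interval.

We now turn this typical sensitivity into a global one. Let
\[
K=1+\log^2m,\qquad \bar w=(1+m^{-1/7})w,\qquad \theta=m^{-1/5}\min(1,\rho),\qquad A=w\sum_{i=1}^n(u_i^2-b^2)_+ ,
\]
and let $\bar Q$ be $Q$ clamped to the interval $[q-Kw/2,q+Kw/2]$. Let $\mathcal G$ be the set of data matrices with $\dim\mathcal E=d+1$, $0<Q<n$,
\[
\max_i|u_i|<2b\qquad\text{and}\qquad\max_{i,j}\Big|\frac nmM_{ij}-1\{i=j\}\Big|<\theta .
\]
For an arbitrary $z\in\R^{n\times d}$ define
\begin{equation}\label{eq:T}
T(z)=\min\Big\{q+\tfrac12Kw,\ \inf_{z'\in\mathcal G}\big[\bar Q(z')+A(z')+\bar w\,d_H(z,z')\big]\Big\}.
\end{equation}
This is a variant of the Lipschitz extension of McShane (1934), which Canonne et al.\ (2020) and Narayanan (2022) used for private mean testing. The penalty $A$ lets occasional $|u_i|$ exceed $b$. Excluding such data with sufficiently high probability would require a larger $b$ and would lose the sharp constant.

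\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Algorithm 1} Geometric Hotelling test $\phi^{DP}$\\[2pt]
\textbf{Input:} data $Z$, privacy parameter $\ve$, level $\alpha$. \quad\textbf{Output:} a test decision.
\begin{enumerate}\itemsep0pt
\item Choose $c_\alpha\in\R$ and $p_\alpha\in[0,1]$ with $\PR(T+\bar wN>c_\alpha)+p_\alpha\PR(T+\bar wN=c_\alpha)=\alpha$ for standard normal data.
\item Compute $T(Z)$ and draw $N$ independently.
\item Reject if $T(Z)+\bar wN>c_\alpha$. In case of equality, reject with probability $p_\alpha$.
\end{enumerate}}}
\medskip

\begin{Thm}\label{thm:priv}
For all $n_1\le n_2$ and $d\le n-2$, the test $\phi^{DP}$ is affine invariant and $\ve$-DP. Under Assumption \ref{as}(1), its rejection probability is exactly $\alpha$ at every point of $H_0$.
\end{Thm}

Only the decision is private. The value $T(Z)+\bar wN$ must not be published.

\subsection{The minimal deficiency}

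Let $\Gamma(t)=1$ for $t\le1$ and $\Gamma(t)=(1+t)^2/(4t)$ for $t>1$, and define
\begin{equation}\label{eq:D}
D_n=\frac{16}{\cosh\ve-1}\cdot\frac{n_2}{n_1}\cdot\frac{\log n}{2-d/n}\cdot\Gamma\Bigg(\sqrt{\frac{2n_1}{n_2}\cdot\frac{d\log n}{n}}\Bigg)^2 .
\end{equation}

\begin{Thm}\label{thm:main}
Suppose that Assumption \ref{as} holds and $(n-d)/\log^2n\to\infty$. Let $\phi_n$ be any $(\ve,\delta_n)$-DP tests of level $\alpha$, with $\delta_n\to0$.
\begin{itemize}
\item[(a)] The test of Algorithm 1 satisfies $k(\phi^{DP})=(1+o(1))D_n$.
\item[(b)] If the $\phi_n$ are affine invariant, then $k(\phi_n)\ge(1-o(1))D_n$.
\item[(c)] If $d$ is fixed, then, even without invariance, there are alternatives with $\Sigma=I_d$ and the same $\lambda$ at which $k(\phi_n)\ge(1-o(1))D_n$.
\end{itemize}
In particular, the power of $\phi^{DP}$ tends to $\beta$.
\end{Thm}

The condition on the dimension cannot be weakened.

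\begin{Thm}\label{thm:edge}
Suppose that Assumption \ref{as} holds and $n-d=O(\log^2n)$. Then all affine invariant $(\ve,\delta_n)$-DP tests $\phi_n$ of level $\alpha$, with $\delta_n\to0$, satisfy $\limsup\E\phi_n<\beta$.
\end{Thm}

Both theorems also apply along subsequences. Hence affine invariant private tests can attain the limiting power $\beta$ if and only if $(n-d)/\log^2n\to\infty$.

\begin{Ex}[The role of the dimension]
For $n_1=n_2$, formula \eqref{eq:D} gives
\[
D_n\sim\frac{8\log n}{\cosh\ve-1}\quad\text{if }d\le\frac n{2\log n},\qquad\quad
D_n\sim\frac{2d}{2n-d}\cdot\frac{\log^2n}{\cosh\ve-1}\quad\text{if }\frac{d\log n}n\to\infty .
\]
The transition occurs when the vertex of the parabola \eqref{eq:I} enters $[-b,b]$. In general,
\begin{equation}\label{eq:D2}
D_n\sim V\,\frac{w^2}{2x(2-x)},
\end{equation}
and $2x(2-x)$ is the average variance of the $I_i$ at a standard normal argument. The proof of (a) also shows that Laplace noise in Algorithm 1 would replace $V$ by the larger number $2/\ve^2$.
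\end{Ex}

\subsection{Bounded data}

We next show that the ratio of squared range to variance also governs local testing problems for bounded data. No invariance is assumed here, and the criterion is a Bayes risk.

Let $F$ be a distribution with compact support $\mathcal X\subset\R^d$, where $d$ is fixed. Let $\mathcal C$ be a convex set of continuous functions on $\mathcal X$ with $F$-mean zero, compact in the supremum norm. Under hypothesis $a\in\{0,1\}$, a pair $(\gamma_1,\gamma_2)$ is drawn from a prior $\Pi_a$ on $\mathcal C^2$, which may depend on $n$. Sample $j$ is then i.i.d.\ with $F$-density $1+\gamma_j/\sqrt n$. This allows composite hypotheses and nuisance parameters.

Let $\PR_0,\PR_1$ be the resulting laws of the data and $\ell=\log(d\PR_1/d\PR_0)$. Let $\hat\gamma_j$ be the posterior mean of $\gamma_j$ under $\Pi_1$ minus that under $\Pi_0$. For a continuous weight $\omega\ge0$ with compact support, put
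\[
\mathcal R_n=\int\omega(c)\,\inf_\phi\big\{e^c\,\E_0\phi+\E_1(1-\phi)\big\}\,dc .
\]
Define $\mathcal R_n^{DP}$ by restricting the infimum to $\ve$-DP tests. Define $\mathcal R_n(k_1,k_2)$ by restricting it to tests that ignore the last $k_j$ observations of sample $j$. We write $\osc\gamma=\max\gamma-\min\gamma$.

\begin{Thm}\label{thm:bounded}
Let $\ve,k_1,k_2$ be fixed and $n_1/n\to\xi\in(0,1/2]$. Then
\begin{align}
\mathcal R_n^{DP}-\mathcal R_n&=\frac V{2n}\,\E_1\Big[\omega(\ell)\max_{j=1,2}(\osc\hat\gamma_j)^2\Big]+o(1/n),\label{eq:b1}\\
\mathcal R_n(k_1,k_2)-\mathcal R_n&=\frac1{2n}\,\E_1\Big[\omega(\ell)\sum_{j=1,2}k_j\int\hat\gamma_j^2\,dF\Big]+o(1/n).\label{eq:b2}
\end{align}
\end{Thm}

\begin{Ex}[Means on a cube]
Let $F$ have support $[-a,a]^d$, mean $\mu$ and covariance $\Sigma$. Take $\gamma_1=\gamma_2=0$ under the null. Under the alternative take $(\gamma_1,\gamma_2)(z)=(1-\xi,-\xi)\,\eta^T\Sigma^{-1/2}(z-\mu)$, with $\eta$ uniform on a fixed sphere about the origin. By local asymptotic normality, the direction $\nu$ of the posterior mean of $\eta$ is asymptotically uniform, and independent of $\ell$ and of the length of that mean. Equating the leading terms in \eqref{eq:b1} and \eqref{eq:b2}, with $(k_1,k_2)=(\xi k,(1-\xi)k)$ and linear interpolation between integers, gives the finite deficiency
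\begin{equation}\label{eq:cube}
k=\frac{4a^2}{\cosh\ve-1}\cdot\frac{1-\xi}{\xi}\cdot\E\|\Sigma^{-1/2}\nu\|_1^2 .
\end{equation}
\end{Ex}

\section{Numerical illustration}

The following numbers evaluate leading terms. They are not simulations, and convergence may be slow.

\smallskip\noindent\textbf{Normal data:} For $n=10^5$ and equal sample sizes, $D_n$ takes these values.
\begin{center}
\begin{tabular}{c|ccc}
&$d\le 30$&$d=50\,000$&$d=90\,000$\\\hline
$\ve=0.5$&722&1946&3761\\
$\ve=1$&170&457&884\\
$\ve=2$&33&90&174
\end{tabular}
\end{center}

\noindent\textbf{Uniform data:} Dunsche et al.\ (2021) simulate from the uniform distribution on $[-\sqrt3,\sqrt3]^d$. For this $F$ and $\xi=1/2$, the deficiency \eqref{eq:cube} equals $12V(1+2(d-1)/\pi)$, which is about $430$ for $d=30$ and $\ve=1$. Their Laplace noise multiplies the variance of $\bar X-\bar Y$ by $1+768d^2/(n\ve^2)$. For large $n$ this corresponds to a loss of $691\,200$ observations. The comparison is only indicative, because their method also releases estimates, whereas the tests of Theorem \ref{thm:bounded} release one bit and may depend on $F$ and the priors.

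\section{Conclusion}

For normal samples of comparable size and fixed $\ve$, we have identified the dimensions in which affine invariant mean comparison can be privatized without loss of limiting power. In all of them we have found the minimal loss in observations, which is at most of order $\log^2n$. In this model, privacy by itself therefore gives little reason to reduce the dimension.

Two questions remain open. First, we do not know whether non-invariant tests can have a smaller minimax deficiency when $d$ grows. Second, we have no polynomial-time algorithm for \eqref{eq:T} on all inputs. Under the conditions of Theorem \ref{thm:main}, however, $T=\bar Q$ on the easily checked event $\{Z\in\mathcal G,\,A=0\}$, whose probability tends to one.

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Acharya, J., Sun, Z. and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. \textit{NeurIPS}.

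Anderson, T.~W. (2003). \textit{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.

Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \textit{NeurIPS}.

Awan, J. and Slavkovi\'c, A. (2018). Differentially private uniformly most powerful tests for binomial data. \textit{NeurIPS}.

Awan, J. and Vadhan, S. (2023). Canonical noise distributions and private hypothesis tests. \textit{Ann. Statist.} 51.

Bickel, P.~J., Chibisov, D.~M. and van Zwet, W.~R. (1981). On efficiency of first and second order. \textit{Int. Stat. Rev.} 49.

Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. \textit{STOC}.

Canonne, C., Kamath, G., McMillan, A., Ullman, J. and Zakynthinou, L. (2020). Private identity testing for high-dimensional distributions. \textit{NeurIPS}.

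Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.

Dolera, E. and Favaro, S. (2021). The power of private likelihood-ratio tests for goodness-of-fit in frequency tables. arXiv:2109.09630.

D'Oliveira, R., M\'edard, M. and Sadeghi, P. (2021). Differential privacy for binary functions via randomized graph colorings. arXiv:2102.05172.

Dunsche, M., Kutta, T. and Dette, H. (2021). Multivariate mean comparison under differential privacy. arXiv:2110.07996.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. \textit{SIAM J. Comput.} 41.

Hodges, J.~L. and Lehmann, E.~L. (1970). Deficiency. \textit{Ann. Math. Statist.} 41.

Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K. and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.

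Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \textit{Ann. Statist.} 28.

McShane, E.~J. (1934). Extension of range of functions. \textit{Bull. Amer. Math. Soc.} 40.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. \textit{COLT}. arXiv:2203.01537.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. \textit{STOC}.

\endgroup

\appendix
\section{Proofs and technical details}

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. Constants $c,C$ do not depend on $n$, and asymptotic estimates are asserted for large $n$. The subscript $0$ on $\E$ and $\PR$ refers to the null hypothesis. Put
\[
s=\sqrt{dm/n},\qquad \tau=\sqrt{Q/(n-Q)},\qquad \tau_0=\sqrt{x/(1-x)} .
\]
Note that $s^2\asymp\min(d,m)\ge1$.

\subsection{Proof of Theorem \ref{thm:priv}}

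The set $\mathcal G$ is open and $\bar Q+A$ is continuous on it. In \eqref{eq:T}, fix the positions and the new values of the replaced rows. This exhibits $T$ as an infimum of upper semicontinuous functions, so $T$ is measurable. All ingredients of $T$ are affine invariant. Hence its null distribution is free of parameters, and the level is exact.

The triangle inequality gives $|T(z)-T(z')|\le\bar w\,d_H(z,z')$. We have $\phi^{DP}=\Psi(T)$ with a non-decreasing function $\Psi$. The mass functions of $N$ and $N\pm1$ differ by a factor of at most $e^\ve$. Therefore $\Psi(t+\bar w)\le e^\ve\Psi(t)$ and $1-\Psi(t-\bar w)\le e^\ve(1-\Psi(t))$, which gives \eqref{eq:dp}. \qed

\subsection{Preliminaries on the invariant problem}

Let $W=\mathcal E\cap\{\one,y\}^\perp$, which has dimension $d-1$ almost surely. Let $P$ be the projection onto $\{\one,y,W\}^\perp$, which has rank $m$. By \eqref{eq:u}, $u\perp W$ and $\mathcal E=\spn(\one,W,\tau y+u)$.

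Orthogonal maps of $\R^n$ that fix $\one$ and $y$ preserve both $Q$ and the law of $Z$. They act transitively on the pairs $(W,u)$. Thus, for all parameter values, $(W,u)$ is independent of $Q$ and $W$ is uniformly distributed. Moreover we may write $u=\sqrt n\,g/|g|$, where $g\sim\mathcal N(0,P)$ given $W$, and $(W,g)$ is independent of $Q$.

On data of full rank an affine invariant test depends only on $\mathcal E$, so we write it as $\phi(\tau,W,g)$. Let $f$ be the null density of $Q$ and $L$ its likelihood ratio, which is increasing. Then $\E\phi=\E_0[L(Q)\phi]$, and every invariant test of level $\alpha$ satisfies
\begin{equation}\label{eq:NP}
\pi_n-\E\phi\ \ge\ \E_0\big[|L(Q)-L(q)|\,|\phi-\phi^*|\big],
\end{equation}
with equality if $\E_0\phi=\alpha$. The use of this Neyman--Pearson identity for small power differences is classical; see Bickel, Chibisov and van Zwet (1981). We set $J=f(q)L'(q)$.

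\begin{Lem}\label{lem:reg}
Under Assumption \ref{as} the following statements hold.
\begin{itemize}
\item[(i)] Every subsequence has a further subsequence along which the null density of $\vartheta=2s\log(\tau/\tau_0)$ converges locally uniformly to a positive continuous density on $\R$. Moreover $q=d+O(s)$, $x\asymp d/n$ and $1-x\asymp m/n$.
\item[(ii)] We have $\lambda=O(d/s)$, $L(q)\le1/\alpha$ and $f(q)\asymp L'(q)\asymp1/s$. Uniformly for $t=o(s)$, $f(q+t)\sim f(q)$ and $L'(q+t)\sim L'(q)$.
\end{itemize}
\end{Lem}

\begin{proof}
Along a subsequence, $d$ is constant, or $m$ is constant, or both diverge. Under the null we then have $Q\to\chi^2_d$, or $n-Q\to\chi_m^2$, or $(Q-d)/s\to\mathcal N(0,2)$ in law. By Stirling's formula the densities converge locally uniformly in the interior of the limiting support. This proves (i) and the claims about $f$.

By \eqref{eq:law}, $\log\tau^2=\log((d+\lambda)/m)+O_\PR(1/s)$ for any sequence of noncentralities. Since $\beta<1$, this forces $\lambda=O(d/s)$. It follows that $(Q-q)/s$ is also tight under the alternative.

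The noncentral beta distribution is a Poisson mixture, which gives $L(t)=\sum_{j\ge0}c_jt^j$ with
\begin{equation}\label{eq:series}
c_0=e^{-\lambda/2},\qquad \frac{(j+1)c_{j+1}}{c_j}=\frac\lambda{2n}\cdot\frac{n-1+2j}{d+2j}\in\Big[\frac\lambda{2n},\frac\lambda{2d}\Big].
\end{equation}
Hence $L'/L$ and $L''/L'$ lie in this interval and are $O(1/s)$. Also $\alpha L(q)\le\pi_n\le1$.

It remains to bound $L'(q)$ from below. We have
\[
\pi_n-\alpha=\E_0[(L(Q)-L(q))(\phi^*-\alpha)]\le\E_0|L(Q)-L(q)| .
\]
By tightness under both hypotheses, the event $|Q-q|>Cs$ contributes less than $(\beta-\alpha)/2$ to the right side if $C$ is large. Its complement contributes $O(sL'(q))$.
\end{proof}

Part (i) and the identity $w=4\kappa\rho\,\Gamma(\rho/\kappa)$ give \eqref{eq:D2}. Indeed, $x\sim d/n$ if $d\to\infty$, while for bounded $d$ both values of $\Gamma$ are eventually $1$. We also have $2\kappa\rho+\rho^2\le w\le C(\rho+\rho^2)$ and $s^2\asymp xm$, so that
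\begin{equation}\label{eq:ws}
c\,\frac{\log n}m\le\frac{w^2}{s^2}\le C\,\frac{\log^2n}m .
\end{equation}

\begin{Lem}\label{lem:P}
For all $i,j$ and $1\le t\le cn$, with probability at least $1-Ce^{-t}$,
\[
\Big|\frac nmP_{ij}-1\{i=j\}\Big|\le C\,\frac{s\sqrt t+t}m .
\]
For $i\ne j$, the correlation $\varrho_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$ satisfies $\PR(|\varrho_{ij}|>t)\le Ce^{-cmt^2}$ for all $t\ge0$.
\end{Lem}

\begin{proof}
For a unit vector $a\perp\one,y$, the variable $a^TPa$ has the law of $\chi^2_m/(\chi_m^2+\chi^2_{d-1})$. We use the bound $\PR(|\chi^2_k-k|>2\sqrt{kt}+2t)\le2e^{-t}$ of Laurent and Massart (2000). It shows that $a^TPa$ is within $C(s\sqrt t+t)/n$ of $m/(n-2)$ with the stated probability. Now polarize, noting that the projection onto $\{\one,y\}^\perp$ has entries $1\{i=j\}+O(1/n)$. The second claim follows from the first, since $s\le\sqrt m$ and $|\varrho_{ij}|\le1$.
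\end{proof}

\subsection{The cost of noise and the value of an observation}

From here to the end of Section \ref{sec:lower} we assume $m/\log^2n\to\infty$, except in Lemmas \ref{lem:chain} and \ref{lem:plant} and in \eqref{eq:move}, which hold for all $m$. In particular, $n(1-x)\sim m$ and $w=o(s)$.

\begin{Lem}\label{lem:noise}
Let $\sigma=o(s)$, and let $\tilde Q$ be a function of $\mathcal E$ and independent noise. Let $U$ be a fixed random variable with mean $0$ and variance $1$. Suppose that, conditionally on $Q=q+\sigma v$,
\begin{itemize}
\item[(i)] $(\tilde Q-q)/\sigma\to v+U$ in law, for each fixed $v$;
\item[(ii)] the event $\operatorname{sign}(v)(\tilde Q-q)\le\sigma$ has probability at most $Cv^{-4}+o(\sigma^2/s^2)$, uniformly in $|v|\ge2$.
\end{itemize}
Then the test of exact level $\alpha$ that rejects for large $\tilde Q$ has power $\pi_n-(1+o(1))J\sigma^2/2$.
\end{Lem}

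\begin{proof}
Consider the threshold $q+a\sigma$ with $|a|<1$. Put $v_n=(s/\sigma)^{3/4}$. By (ii), the values $|v|>v_n$ contribute $o(\sigma^2/s^2)$ both to the change in level and to the right side of \eqref{eq:NP}. For $|v|\le v_n$ we have $\sigma v=o(s)$, so Lemma \ref{lem:reg} and dominated convergence apply. The level is therefore
\[
\alpha+f(q)\sigma\Big(\int\big[\PR(v+U>a)-1\{v>0\}\big]dv+o(1)\Big)=\alpha-f(q)\sigma(a+o(1)).
\]
Hence the exact critical value is $q+o(\sigma)$. The same argument, applied to the equality in \eqref{eq:NP}, gives the power loss
\[
J\sigma^2\Big(\int|v|\,\big|\PR(v+U>0)-1\{v>0\}\big|\,dv+o(1)\Big)=J\sigma^2\big(\tfrac12\E U^2+o(1)\big).\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:obs}
If $k\to\infty$ and $k=O(\log^2n)$, then $\pi_n-\pi_n(k)\sim x(2-x)Jk$.
\end{Lem}

\begin{proof}
We first lower $\lambda$. Raising the first parameter $a$ of a beta distribution by one raises its upper tail at $x$ by $x(1-x)/a$ times its density at $x$. Differentiating the Poisson weights and using \eqref{eq:series}, we obtain
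\[
\lambda\,\partial_\lambda\pi_n=nx(1-x)f(q)\sum_j\frac{\lambda c_jq^j}{d+2j}=2nx(1-x)f(q)\sum_j\frac{n}{n-1+2j}\,(j+1)c_{j+1}q^j .
\]
Under weights proportional to $(j+1)c_{j+1}q^j$, the mean of $j$ is $qL''(q)/L'(q)=O(\lambda)=o(n)$. By Jensen's inequality, $\lambda\,\partial_\lambda\pi_n\sim2nx(1-x)J$. Moreover, again by \eqref{eq:series},
\[
|\lambda\,\partial_\lambda\log L'(q)|=\Big|1+\frac{qL''(q)}{L'(q)}-\frac\lambda2\Big|\le1+\frac\lambda2\max\Big(1-x,\Big|\frac qd-1\Big|\Big)=O(s).
\]
Since $sk/n\to0$, the quantity $J$ changes by a factor $1+o(1)$ while $\lambda$ decreases to $\lambda(1-k/n)$. This step therefore costs $(2+o(1))x(1-x)Jk$ in power. That amount tends to zero, so Assumption \ref{as}(3) continues to hold.

Next we lower $m$. Let $B\sim\mathrm{Beta}((m-k)/2,k/2)$ be independent of the data. Then $B\chi^2_m$ has the law of $\chi^2_{m-k}$. The test with $m-k$ degrees of freedom thus has the same power as the test based on $\tilde Q$, where
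\[
\log\frac{\tilde Q}{n-\tilde Q}=\log\frac Q{n-Q}-(\log B-\E\log B).
\]
The cumulants of $\log B$ are differences of polygamma functions at $(m-k)/2$ and $m/2$. As $k=o(m)$, the $j$th cumulant is $O(k/m^j)$ and the variance is asymptotic to $2k/m^2$. So the standardized $\log B$ is asymptotically normal and has bounded fourth moment.

Condition (i) of Lemma \ref{lem:noise} now holds with $\sigma=x\sqrt{2k}=o(s)$. The derivative of $\log(t/(n-t))$ is at least $c/s^2$ for $|t-q|\le s^2$. Markov's inequality therefore bounds the probability in (ii) by $Cv^{-4}+C(\sigma/s^2)^4$. By Lemma \ref{lem:noise}, this step costs $(1+o(1))x^2Jk$. Adding the two costs proves the claim.
\end{proof}

We have $D_n\to\infty$ and $D_n=O(\log^2n)$. Apply Lemma \ref{lem:obs} with $k=(1\pm\eta)D_n$ and use \eqref{eq:D2}. To prove Theorem \ref{thm:main}, it then suffices to show that the power loss is
\begin{equation}\label{eq:goal}
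(1+o(1))\,\tfrac12JVw^2
\end{equation}
in case (a), and at least this amount in cases (b) and (c). By \eqref{eq:ws}, this quantity tends to zero.

\subsection{Proof of Theorem \ref{thm:main}(a)}

\textit{Step 1: Deleting rows.} Let $z\in\mathcal G$, and let $S$ be a set of at most $K$ rows. Deleting these rows from the regression has the same effect as adding their indicators as regressors. It therefore lowers the residual sum of squares by
\[
\Delta_S(z)=(My)_S^TM_{SS}^{-1}(My)_S=(1+O(K\theta))\,\frac{n-Q}m\sum_{i\in S}\big(\sqrt{1-R^2}\,y_i-Ru_i\big)^2 .
\]
Here we used \eqref{eq:u} and the operator norm bound $\|\frac nmM_{SS}-I\|\le K\theta\to0$.

Each square in the sum is $O(\log n)$. It differs from $I_i(u_i)$ by $O(|Q-q|\log n/\sqrt n)$, because
\[
\big|R\sqrt{1-R^2}-\sqrt{x(1-x)}\big|\le\frac{|Q-q|}{\sqrt{q(n-q)}}\qquad\text{and}\qquad q(n-q)\ge cn .
\]
Furthermore, $(n-Q)/m=1+O(\theta)+O(|Q-q|/m)$, since $s/m=O(\theta)$. Finally, $\theta I_i(u_i)\le C\theta(1+\rho^2)\le Cm^{-1/5}w$. As $\log n\le\sqrt m$, these estimates combine to
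\begin{equation}\label{eq:del}
\Big|\Delta_S(z)-\sum_{i\in S}I_i(u_i)\Big|\le Cm^{-1/6}\big(w|S|+|Q-q|\big).
\end{equation}

\textit{Step 2: Comparing two data sets.} We claim that all $z,z'\in\mathcal G$ satisfy
\begin{equation}\label{eq:lip}
|\bar Q(z)-\bar Q(z')|\le\bar w\,d_H(z,z')+A(z)+A(z') .
\end{equation}
Mark the quantities belonging to $z'$ with a prime, and let $S$ be the set of differing rows. The claim is trivial if $|S|\ge K$ or $\bar Q=\bar Q'$. Otherwise $|S|\ge1$, and the interval between $Q$ and $Q'$ meets the clamping interval. Hence $|Q-q|+|Q'-q|\le|Q-Q'|+Kw$.

The range of $I_i$ on $[-b,b]$ is at most $w$. Clamping $u_i$ to $[-b,b]$ changes $I_i(u_i)$ by at most
\[
(\kappa\sqrt x/b+x)(u_i^2-b^2)_+\le wb^{-2}(u_i^2-b^2)_+ .
\]
The two data sets agree after deleting $S$, so $Q-Q'=\Delta_S(z')-\Delta_S(z)$. By \eqref{eq:del},
\[
|Q-Q'|\le w|S|+b^{-2}(A+A')+Cm^{-1/6}\big(w|S|+Kw+|Q-Q'|\big).
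\]
Since $Km^{-1/6}=o(m^{-1/7})$, this proves \eqref{eq:lip}. Inserting \eqref{eq:lip} into \eqref{eq:T}, and also taking $z'=z$ there, gives
\begin{equation}\label{eq:close}
|T-\bar Q|\le A\qquad\text{on }\mathcal G .
\end{equation}

\textit{Step 3: The exceptional terms.} The vector $u$ is uniform on a sphere, so $\PR(\max_i|u_i|\ge2b)=O(n^{-2})$. With $a=Ry+\sqrt{1-R^2}\,u$ we have $M=P+(yy^T-aa^T)/n$. Apply Lemma \ref{lem:P} with $t=4\log n$. For every value of $Q$, with conditional probability $1-O(n^{-2})$,
\[
\max_{i,j}\Big|\frac nmM_{ij}-1\{i=j\}\Big|\le C\Big(\frac\rho{\sqrt m}+\frac{\log n}m\Big)\le C\sqrt{\frac{\log n}m}\,\min(1,\rho)<\theta .
\]
The second inequality uses $\rho\le b$ and $xm\ge c$. Thus $\PR(Z\notin\mathcal G\mid Q)=O(n^{-2})$.

To control $A$, realize $u$ as the normalized projection of $G\sim\mathcal N(0,I_n)$ onto $\{\one,y\}^\perp$. Then $\E[G\mid u]=a_nu$ with $a_n=\E\chi_{n-2}/\sqrt n=1-O(1/n)$. Since $A$ is convex in $u$, Jensen's inequality gives
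\[
\E e^{A/(4w)}\le\Big(\E e^{(G_1^2/a_n^2-b^2)_+/4}\Big)^n\le\Big(1+\frac C{nb}\Big)^n\to1 .
\]
So $A/w\to0$ in probability, with uniformly exponential tails, and $A$ is independent of $Q$. The spherical tail bound $\PR(|u_i|>b)\le C/(nb)$ also shows that $\PR(A>0)\to0$.

\textit{Step 4: The power.} Apply Lemma \ref{lem:noise} to $\tilde Q=T+\bar wN$, with $\sigma=w\sqrt V$ and $U=N/\sqrt V$. Condition (i) follows from \eqref{eq:close}, Step 3 and $K\to\infty$. The probability in (ii) is at most $Ce^{-c\min(|v|,K)}+O(n^{-2})$. By \eqref{eq:ws}, $e^{-cK}+n^{-2}=o(1/m)=o(\sigma^2/s^2)$. The power loss is therefore \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}\label{sec:lower}

Couplings are a standard source of private lower bounds (Acharya, Sun and Zhang, 2018). Here we couple the null distribution to itself, along a chain of adjacent data sets that crosses the critical value at the largest possible speed. Put
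\[
\reg(v,p)=|v|\,\big|p-1\{v>0\}\big|,\qquad v\in\R,\ p\in[0,1].
\]
This function is $1$-Lipschitz in $v$.

\begin{Lem}\label{lem:chain}
For every $\eta>0$ there are $H\in\mathbb N$ and $\delta_0>0$ with the following property. Let $p_0,\dots,p_H:[-H,0]\to[0,1]$ be measurable. Suppose that for every $v$, consecutive values $p_k(v)$ and $p_{k+1}(v)$ satisfy \eqref{eq:dp} in both orders, with $\delta\le\delta_0$. Then
\[
\frac1{H+1}\sum_{k=0}^H\int_{-H}^0\reg(v+k,p_k(v))\,dv\ge\frac V2-\eta .
\]
\end{Lem}

\begin{proof}
Fix $l\in\mathbb N$ and a non-integer $v$ such that $k_0=\lceil-v\rceil$ lies in $[l,H-l+1]$. Put $t=v+k_0\in(0,1)$, $a=1-p_{k_0}$ and $a'=p_{k_0-1}$. From \eqref{eq:dp},
\[
a+ra'\ge r-\delta,\qquad ra+a'\ge r-\delta,\qquad 1-p_{k_0+j}\ge r^ja-j\delta,\qquad p_{k_0-1-j}\ge r^ja'-j\delta .
\]
Up to an error of at most $2l^3\delta+\sum_{j\ge l}(2j+1)r^j$, the sum $\sum_k\reg(v+k,p_k)$ is therefore at least
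\[
\sum_{j\ge0}r^j\big[(t+j)a+(1-t+j)a'\big]=\frac{t(a+ra')+(1-t)(ra+a')}{(1-r)^2}\ge\frac{r-\delta}{(1-r)^2}.
\]
The admissible $v$ have measure $H-2l+2$, and $r/(1-r)^2=V/2$. Choose first $l$ large, then $H$ large and $\delta_0$ small.
\end{proof}

\textit{Changing one observation.} Represent $(\tau,W,g)$ by a data matrix whose columns are a basis of $W$ and the vector $\tau|g|y/\sqrt n+g$. Let $i\le n_1$, and let $e_i$ be the $i$th standard basis vector. Put $a_i=Pe_i/\sqrt{P_{ii}}$ and $\zeta=\langle g,a_i\rangle$. For $\zeta'>\zeta$, add $(\zeta'-\zeta)/\sqrt{P_{ii}}$ to entry $i$ of the last column. Since $e_i-\kappa y/n-Pe_i\in\spn(\one,W)$, the new matrix represents $(\tau',W,g')$, where
\begin{equation}\label{eq:move}
g'=g+(\zeta'-\zeta)a_i,\qquad |g|^2-|g'|^2=\zeta^2-\zeta'^2,\qquad \tau'|g'|=\tau|g|+\frac{\kappa(\zeta'-\zeta)}{\sqrt{nP_{ii}}} .
\end{equation}
For an invariant private test, the values $\phi(\tau,W,g)$ and $\phi(\tau',W,g')$ thus satisfy \eqref{eq:dp} in both orders.

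We randomize this move as follows. Given $W$, choose $i$ uniformly from $\{1,\dots,n_1\}$. Give the component of $g$ orthogonal to $a_i$ its usual normal law. Choose $\zeta$ and $\zeta'$ independently and uniformly from two prescribed intervals of length one inside $[-b_1,b_1]$, where $b_1\ge1$. The next lemma shows that the resulting vectors are hard to distinguish from ordinary ones.

\begin{Lem}\label{lem:plant}
Let $p$ be the density of $(W,g)$, or of $(W,g')$, in this construction, with respect to the usual law of $(W,g)$.
\begin{itemize}
\item[(i)] If $b_1^2=o(\sqrt m)$ and $e^{b_1^2/2}=o(n)$, then $\E_0(p-1)^2\to0$.
\item[(ii)] If $b_1^2=O(\sqrt m)$ and $e^{b_1^2/2}=O(n)$, then $\E_0p^2=O(1)$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $\psi$ be the ratio of the relevant uniform density to the standard normal density, and let $\zeta_i=\langle g,a_i\rangle$. Then $p=n_1^{-1}\sum_{i\le n_1}\psi(\zeta_i)$. Under the usual law and given $W$, the $\zeta_i$ are standard normal with correlations $\varrho_{ij}$, and $\E_0\psi(\zeta_i)^2\le Ce^{b_1^2/2}$.

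For a correlation $|\varrho|\le1/2$, the ratio of the bivariate normal density to the product of its marginals at $(t,t')\in[-b_1,b_1]^2$ is
\[
\frac1{\sqrt{1-\varrho^2}}\exp\Big(\frac{2\varrho tt'-\varrho^2(t^2+t'^2)}{2(1-\varrho^2)}\Big)\le e^{2|\varrho|b_1^2}.
\]
For $|\varrho|>1/2$ we use the Cauchy--Schwarz inequality. Together with Lemma \ref{lem:P}, this gives
\[
\E_0p^2\le\E_0e^{2b_1^2|\varrho_{12}|}+Ce^{b_1^2/2}\big(n^{-1}+e^{-cm}\big).
\]
Both claims follow, because $\E_0p=1$ and $\sqrt m\,\varrho_{12}$ has uniformly sub-Gaussian tails.
\end{proof}

\begin{proof}[Proof of (b)]
Let $b_1=b-1$ and $b_2=\min(b_1,\kappa/\tau_0)$. Take $\zeta$ uniform on $[-b_1,-b_1+1]$ and $\zeta'$ uniform on $[b_2-1,b_2]$. Lemma \ref{lem:plant}(i) applies. Also, $|g|^2/m$, $|g'|^2/m$ and $nP_{ii}/m$ tend to one in probability.

Outside an event of vanishing probability, the affine map $\tau\mapsto\tau'$ in \eqref{eq:move} therefore has slope $1+o(1)$. For $\tau\sim\tau_0$ it satisfies
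\[
\tau'-\tau=\frac{\tau(\zeta^2-\zeta'^2)}{|g'|(|g|+|g'|)}+\frac{\kappa(\zeta'-\zeta)}{|g'|\sqrt{nP_{ii}}}
=\frac1m\Big[\frac{\tau_0}2(b_1^2-b_2^2)+\kappa(b_1+b_2)+o(b+\tau_0b^2)\Big].
\]
The main term in brackets has order $b+\tau_0b^2$, as one sees by separating the cases $\tau_0b_1\le2\kappa$ and $\tau_0b_1>2\kappa$. Hence
\[
\tau'-\tau\sim\frac{(\kappa\sqrt{1-x}+b_1\sqrt x)^2-(\kappa\sqrt{1-x}-b_1\sqrt x)_+^2}{2m\tau_0(1-x)}\sim h:=\frac w{2m\tau_0(1-x)} .
\]
For the last step, argue along subsequences. If $x\to0$, use monotonicity and homogeneity of the numerator in its two arguments. If $x$ is bounded away from zero, both numerators are asymptotic to $xb^2$. Note that $h/\tau_0\asymp w/s^2\to0$, and that $dQ/d\tau\sim w/h$ for $\tau\sim\tau_0$.

Fix $\eta>0$, take $H$ from Lemma \ref{lem:chain}, and set
\[
\Lambda(W,g)=\int_{-H-1}^{H+1}\reg\big(v,\phi_n(\tau_0+hv,W,g)\big)\,dv .
\]
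By \eqref{eq:NP}, Lemma \ref{lem:reg} and the independence of $Q$ and $(W,g)$,
\begin{equation}\label{eq:Lam}
\pi_n-\E\phi_n\ge(1-o(1))\,Jw^2\,\E_0\Lambda .
\end{equation}

By Lemma \ref{lem:plant}(i), we can alter $(g,g')$ on an event of probability $o(1)$ so that both marginals, given $W$, are exactly $\mathcal N(0,P)$. Use this coupling as the transition of a stationary Markov chain $g_0,\dots,g_H$, given $W$. With probability $1-o(1)$, all $H$ transitions are moves of the kind just analysed.

On that event, start from $\tau_0+hv$ and apply the successive maps \eqref{eq:move}. This produces values $\tau_0+hv_k(v)$, where $v_k$ is affine with slope $1+o(1)$, and $v_k(v)=v+k+o(1)$ uniformly on $[-H,0]$. The functions $p_k(v)=\phi_n(\tau_0+hv_k(v),W,g_k)$ satisfy the hypothesis of Lemma \ref{lem:chain}. A change of variables and the Lipschitz property of $\reg$ give
\[
\Lambda(W,g_k)\ge\int_{-H}^0\reg(v+k,p_k(v))\,dv-o(1).
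\]
Average over $k$ and take expectations, using stationarity and $\Lambda\ge0$. We obtain $\liminf\E_0\Lambda\ge V/2-\eta$. Since $\eta$ is arbitrary, \eqref{eq:Lam} gives the bound \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of (c)]
Take standard normal data as the null distribution. Average the power over the alternatives with $\Sigma=I_d$ and $\E Z=y\mu^T/\sqrt n$, where $\mu$ is uniform on the sphere $|\mu|^2=\lambda$. All of them have noncentrality $\lambda$. The averaged likelihood ratio is the noncentral chi-squared likelihood ratio of $\chi^2=|Z^Ty|^2/n$.

Let $q_\infty$, $\pi_\infty$ and $J_\infty$ be the analogues of $q$, $\pi_n$ and $J$ for this statistic. Then \eqref{eq:NP} holds in this problem for the average power of every level-$\alpha$ test. Since $d$ is fixed and $\lambda$ is bounded, we have $q\to q_\infty$, and \eqref{eq:series} gives $J\sim J_\infty$.

Put $\nu=Z^Ty/|Z^Ty|$ and condition on $\nu$ and $Z(I_d-\nu\nu^T)$. Under the null, $Z\nu=\chi y/\sqrt n+g$, where $\chi$ and $g$ are independent of each other and of the conditioning variables. Here $g\sim\mathcal N(0,P)$, now with $P=I_n-yy^T/n$.

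Adding $(\zeta'-\zeta)\nu/\sqrt{P_{ii}}$ to observation $i\le n_1$ changes $g$ as in \eqref{eq:move} and translates $\chi$ by $\kappa(\zeta'-\zeta)/\sqrt{nP_{ii}}$. It leaves the conditioning variables unchanged. Lemma \ref{lem:plant} remains valid, because $\varrho_{ij}=O(1/n)$. With $b_1=b_2=b-1$, one move raises $\chi^2$ near $q_\infty$ by $(1+o(1))4\kappa b\sqrt{q_\infty/n}\sim w$. The chain argument from (b), with $\chi$ in place of $\tau$, now compares adjacent data matrices directly and needs no invariance. It bounds the average power by
\[
\pi_\infty-(1-o(1))\tfrac12JVw^2 .
\]

Finally, let $\bar F_\lambda$ be the survival function of $\chi^2_d(\lambda)$. A second-order Taylor expansion gives $\pi_n=\E\bar F_\lambda(\tau_0^2\chi_m^2)=\bar F_\lambda(m\tau_0^2)+O(1/n)$. The same expansion at $\lambda=0$ shows that $m\tau_0^2=q_\infty+O(1/n)$. Thus $\pi_\infty-\pi_n=O(1/n)$, which is negligible against $Jw^2\asymp\log n/n$. At least one of the alternatives has power no larger than the average.
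\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}

Now $m=O(\log^2n)$, so $s\sim\sqrt m$ and $\tau_0\to\infty$. Suppose that $\E\phi_n\to\beta$ along a subsequence. By Lemma \ref{lem:reg}, for small $\eta>0$ we have $|L(Q)-L(q)|\ge c\eta$ when $|Q-q|\ge\eta s$, and $\PR_0(|Q-q|<\eta s)\le C\eta$. Hence \eqref{eq:NP} implies
\begin{equation}\label{eq:agree}
\E_0|\phi_n-\phi^*|\to0 .
\end{equation}

Let $b_1=3+c_0m^{1/4}$, with $c_0>0$ so small that eventually $b_1^2\le\log n$. Perform one random move with $\zeta$ uniform on $[-b_1,-b_1+1]$ and $\zeta'$ uniform on $[0,1]$. Draw $\tau$ independently from its null law, and let $\vartheta,\vartheta'$ correspond to $\tau,\tau'$ as in Lemma \ref{lem:reg}(i).

We have $\zeta^2-\zeta'^2\asymp\sqrt m$. The variables $|g'|^2/m$ and $nP_{ii}/m$ are bounded away from zero and infinity in probability. By \eqref{eq:move}, there are constants $c_1,C_1>0$ such that, with probability at least $1/2$ over the move, $c_1\le\vartheta'-\vartheta\le C_1$ for all $\vartheta\in[-c_1,0]$. Let $B$ be the event that this holds and that $\vartheta\in(-c_1,0]$. By Lemma \ref{lem:reg}(i), $\PR(B)\ge c$.

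On $B$, Hotelling's test accepts the first data set and rejects the second. On the other hand, \eqref{eq:dp} gives
\begin{equation}\label{eq:pair}
\phi_n(\tau,W,g)+1-\phi_n(\tau',W,g')\ge r(1-\delta_n).
\end{equation}
Given the move, $d\vartheta'/d\vartheta\ge\tau/\tau'\ge c$ on $B$. So on $B$ the variable $\vartheta'$ lies in $[0,C_1]$ and has a bounded conditional density. The null density is bounded below on this interval. Consequently, restricted to $B$, both triples have densities at most $Cp$ with respect to the null law, with $p$ as in Lemma \ref{lem:plant}(ii).

By the Cauchy--Schwarz inequality and \eqref{eq:agree}, the expectation over $B$ of the left side of \eqref{eq:pair} tends to zero. This contradicts $\PR(B)\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:bounded}}

Let $p_1$ be the density of $\PR_1$ with respect to $F^{\otimes n}$. By Jensen's inequality, its second moment is at most $(1+C/n)^n=O(1)$.

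Adding an observation $z$ to sample $j$ multiplies the marginal density under $\Pi_a$ by $1+\bar\gamma_{a,j}(z)/\sqrt n$, where $\bar\gamma_{a,j}$ is the current posterior mean. It multiplies the posterior density by $1+O(n^{-1/2})$. Uniformly over all data, therefore,
\begin{equation}\label{eq:add}
\ell\text{ changes by }\frac{\hat\gamma_j(z)}{\sqrt n}+O\Big(\frac1n\Big),\qquad \log p_1,\ \hat\gamma_1,\ \hat\gamma_2\text{ change by }O(n^{-1/2}).
\end{equation}

\textit{Proof of \eqref{eq:b2}.} We have $\mathcal R_n=\E_0\Phi(e^\ell)$, where $\Phi(t)=\int\omega(c)\min(e^c,t)\,dc$ and $\Phi''(t)=-\omega(\log t)/t$. As observations are added, $e^\ell$ is a $\PR_0$-martingale. By Taylor's formula and \eqref{eq:add}, one more observation in sample $j$ lowers the risk by
\[
\frac1{2n}\,\E_0\Big[e^\ell\omega(\ell)\int\hat\gamma_j^2\,dF\Big]+o(1/n).
\]
By \eqref{eq:add}, the expectation changes by $o(1)$ over a bounded number of additions. Summing gives \eqref{eq:b2}.

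\smallskip
For \eqref{eq:b1}, write $\Omega=\max_j\osc\hat\gamma_j$. A family of tests $\phi_c$ has excess risk
\begin{equation}\label{eq:excess}
\E_1\int\omega(c)\,|1-e^{c-\ell}|\,\big|\phi_c-1\{\ell>c\}\big|\,dc .
\end{equation}

\textit{Upper bound.} We use the balanced mechanism of D'Oliveira et al.\ (2021), a relative of the inverse sensitivity mechanism of Asi and Duchi (2020). Let $k\ge1$ be the Hamming distance to the nearest data set with the opposite value of $1\{\ell>c\}$. Reverse this decision with probability $r^k/(1+r)$. Adjacent data sets with the same decision have values of $k$ that differ by at most one. Adjacent data sets with opposite decisions both have $k=1$. In both cases \eqref{eq:dp} holds with $\delta=0$.

Substitute $c=\ell-v/\sqrt n$ in \eqref{eq:excess}. By \eqref{eq:add} we always have $k\ge|v|/C$, which provides an integrable majorant. If $k\le n^{1/4}$, then moreover $k\ge\lceil|v|/(\Omega+Cn^{-1/4})\rceil$. For $a>0$,
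\[
\int_\R|v|\,\frac{r^{\lceil|v|/a\rceil}}{1+r}\,dv=\frac{a^2}{1+r}\sum_{k\ge1}(2k-1)r^k=\frac{Va^2}2 .
\]
Hence the inner integral in \eqref{eq:excess} is at most $n^{-1}(\omega(\ell)V\Omega^2/2+o(1))$, uniformly in the data.

\textit{Lower bound.} The risks are equicontinuous in $c$ on the support of $\omega$. So we can choose private tests $\phi_c$, piecewise constant in $c$, that attain $\mathcal R_n^{DP}$ up to $o(1/n)$. Fix $\eta>0$, take $H$ from Lemma \ref{lem:chain}, and then fix $\eta'\in(0,1)$.

The pair $\hat\gamma=(\hat\gamma_1,\hat\gamma_2)$ lies in a fixed compact set. Choose a finite continuous partition of unity $(\psi_a)$ on this set, with $\psi_a$ supported within distance $\eta'$ of a point $\gamma^a$. For a large constant $C$ depending only on $\mathcal C$, put
\[
\Lambda_a=p_1\,\omega(\ell)\,\psi_a(\hat\gamma)\int_{-CH}^{CH}\reg\big(v,\phi_{\ell-v/\sqrt n}\big)\,dv .
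\]
Then $n$ times \eqref{eq:excess} is at least $\sum_a\int\Lambda_a\,dF^{\otimes n}-o(1)$.

Fix $a$, and let $j$ attain $\Omega_a=\max_j\osc\gamma_j^a$. Let $B^-$ and $B^+$ be the sets where $\gamma^a_j$ is within $\eta'$ of its minimum and of its maximum. Both have positive $F$-measure. Draw data from $F^{\otimes n}$ and select $H$ distinct random positions in sample $j$. Form $z^{(0)}$ by filling these positions with draws from $F(\cdot\mid B^-)$. Form $z^{(1)},\dots,z^{(H)}$ by replacing them, one at a time, with draws from $F(\cdot\mid B^+)$.

The density of each $z^{(k)}$ with respect to $F^{\otimes n}$ is a U-statistic with a bounded kernel and mean one, so its variance is $O(1/n)$. Since $p_1$ is bounded in $L^2$, it follows that
\[
\E\Lambda_a(z^{(k)})=\int\Lambda_a\,dF^{\otimes n}+o(1).
\]
The same holds with the factor $p_1\omega(\ell)\psi_a(\hat\gamma)$ in place of $\Lambda_a$. By \eqref{eq:add}, this factor changes by $o(1)\,p_1(z^{(0)})$ along the chain. Where it is positive at $z^{(0)}$,
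\[
\sqrt n\,\big(\ell(z^{(k)})-\ell(z^{(0)})\big)=k\Omega_a+O(H\eta')+o(1).
\]
For each $c$, the values $\phi_c(z^{(0)}),\dots,\phi_c(z^{(H)})$ satisfy the hypothesis of Lemma \ref{lem:chain}. Apply that lemma with $v$ rescaled by $\Omega_a$, and use the Lipschitz property of $\reg$. The average over $k$ of the integrals in $\Lambda_a(z^{(k)})$ is then at least $(V/2-\eta)\Omega_a^2-O(H^2\eta')-o(1)$. Taking expectations and summing over $a$, we obtain
\[
n(\mathcal R_n^{DP}-\mathcal R_n)\ge(V/2-\eta)\,\E_1[\omega(\ell)\Omega^2]-O(H^2\eta')-o(1).
\]
Let $n\to\infty$, then $\eta'\to0$, and finally $\eta\to0$. \qed

\end{document}
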